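# The Limits of Task Diversity in In-Context Learning under a Tuned Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on diverse tasks can shorten the loss plateau that precedes in-context learning (ICL). Kwon et al. (2026) explain this with a linear attention model, in which two overlapping task subspaces shorten the plateau by up to 17% at a fixed learning rate. This paper determines how much acceleration that model allows when the learning rate is tuned for each training distribution. We prove a sharp inequality between the length of the plateau and the curvature at the gradient flow solution. It reverses the comparison: among step sizes that keep this solution stable, the distribution *without* diversity is the unique fastest one. If every stable minimizer is allowed, the 17% shrinks to less than 0.12%, and no mixture of $K$ equal-rank subspaces gains more than a factor $4K^{1/3}/\log K$. We then construct mixtures on which gradient descent attains this bound up to a constant, by converging through the edge of stability.

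## 1 Introduction

Transformers trained for ICL often make no visible progress for a long time and then improve abruptly. Kim et al. [Kim+25] observed that mixing several tasks shortens this plateau. Building on the linear attention dynamics of Zhang et al. [ZSLS25], Kwon et al. [Kwo+26] proposed a tractable explanation. They compare a mixture of two overlapping task subspaces with one isotropic Gaussian on the same span. Shared directions receive more signal, and an ansatz for the gradient flow (GF) predicts a plateau that is up to 17% shorter. Spiked covariances similarly accelerate the early phase of GF in two-layer linear networks [WKT26].

A comparison of GF times assigns the same learning rate to both distributions. However, more signal in a direction also means more curvature, and gradient descent (GD) with step $\eta$ is linearly stable at a minimizer only if the largest Hessian eigenvalue, or *sharpness*, is at most $2/\eta$ [WME18]. Diversity may therefore shorten the plateau and force a smaller step. We ask how far the acceleration of [Kwo+26] can be pushed once both effects are counted.

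The answer depends on large-step dynamics. GD can oscillate at the edge of stability [Coh+21], which reduces sharpness [DNL23] and breaks the conservation laws of GF [Gho+25]. The closest work is by Fang, Calhoun and Bi [FCB26]. For linear networks with anisotropic inputs, they show that balanced minimizers can be much sharper than the flattest ones. They do not compare training times, and their evidence for convergence from small balanced initializations above the balanced threshold is numerical. Our construction requires a proof of such convergence, at steps that exceed this threshold by an unbounded factor.

> **Summary of Contributions**
>
> - **Step-Size Stability Limits the Benefit of Task Diversity (Section 3).** The product of plateau length and sharpness at the GF solution is minimized exactly by isotropic tasks. Stable runs with sufficient decrease gain at most a constant. Arbitrary stable runs gain at most $4K^{1/3}/\log K$, and less than 0.12% in the two-task setting of [Kwo+26].
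> - **The Edge of Stability Attains the Limit (Section 4).** On an explicit mixture of $K$ subspaces, GD gains $\Omega(K^{1/3}/\log K)$ and converges to a stable global minimizer. The uniform mixtures of [Kwo+26] reach the same order if GD is given small tie-breaking perturbations.

**Notation.** A superscript $+$ denotes the next iterate, and $(x)_+=\max(x,0)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants. The symbol $o(1)$ refers to initialization scale $\alpha\to0$ with the task distribution fixed.

## 2 Background and Problem Setup

### 2.1 Single-Layer Linear Attention

We use the reduced model of [Kwo+26, Proposition 1]. It predicts $v\,\mathbf x_{n+1}^\top\mathbf Q\mathbf K^\top\frac1n\sum_i y_i\mathbf x_i$ from standard Gaussian inputs and labels $y_i=\mathbf w^\top\mathbf x_i$, with prompt length $n\to\infty$. Weights outside the span of the tasks never move, so we identify this span with $\mathbb R^q$, $q\ge2$. The task covariance $\boldsymbol\Sigma$ has trace one and eigenvalues $\sigma_1\ge\dots\ge\sigma_q>0$. The loss is

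$$\mathcal L(\mathbf Q,\mathbf K,v)=\tfrac12\big\|(\mathbf I-v\mathbf Q\mathbf K^\top)\boldsymbol\Sigma^{1/2}\big\|_F^2 .$$

The *standard initialization* is $\mathbf Q=\mathbf K=\alpha\mathbf I$ and $v=\alpha\sqrt q$. In an eigenbasis of $\boldsymbol\Sigma$, GD preserves the form $\mathbf Q=\mathbf K=\operatorname{diag}(\boldsymbol\lambda)$ and reads

$$\lambda_i^+=\lambda_i+\eta\sigma_iv\lambda_i(1-v\lambda_i^2),\qquad v^+=v+\eta\sum_i\sigma_i\lambda_i^2(1-v\lambda_i^2).\tag{1}$$

We call $1-v\lambda_i^2$ the $i$-th *residual*.

### 2.2 Training Task Diversity

A *$K$-task mixture* has covariance $\boldsymbol\Sigma=\frac1r\sum_{k=1}^K\gamma_k\mathbf U_k\mathbf U_k^\top$, where each $\mathbf U_k$ has $r$ orthonormal columns and $\gamma$ is a probability vector. It is *uniform* if $\gamma_k=1/K$. It is *orthogonal* if the subspaces share a common *core* and are otherwise mutually orthogonal. The diverse distributions of [Kwo+26, Definition 1] are uniform and orthogonal. Their baseline without diversity is $\boldsymbol\Sigma=\mathbf I/q$.

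### 2.3 Training Time with a Tuned Learning Rate

**Definition 1.** A *run* is a family of trajectories of (1), indexed by $\alpha\to0$, starting from $\lambda_i=(1+o(1))\alpha$ and $v=(1+o(1))\alpha\sqrt q$. The step $\eta$ is constant in time but may depend on $\boldsymbol\Sigma$ and $\alpha$. The run is *stable* if each trajectory converges to a global minimizer of sharpness at most $2/\eta$. For fixed $\delta\in(0,1)$, the *training time* $N_\delta$ is the number of iterations at which some residual exceeds $\delta$ in absolute value.

As in [Kwo+26], every direction of the span must therefore be learned.

**Proposition 1 (Tuned baseline).** Let $\boldsymbol\Sigma=\mathbf I/q$. Every stable run has $\eta\le\frac23q^{2/3}$. For each fixed $\eta<\frac23q^{2/3}$, the standard initialization gives a stable run with $N_\delta=(1+o(1))\sqrt q/(\alpha\eta)$.

Accordingly, the *speed-up* of a run over the tuned baseline is

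$$\limsup_{\alpha\to0}\frac{N^\star}{N_\delta},\qquad N^\star=\frac{3}{2q^{1/6}\alpha}.$$

## 3 Step-Size Stability Limits the Benefit of Task Diversity

Section 3.1 computes the plateau length and the sharpness. Section 3.2 relates them, and Section 3.3 bounds the speed-up of every stable run. Deferred proofs, including that of Proposition 1, are in Appendix A.

### 3.1 Plateau Length and Sharpness

Define

$$Z(s)=\sum_ie^{2\sigma_is},\qquad P=\int_0^\infty Z(s)^{-1/2}\,ds .$$

For two tasks, $P/(\alpha\eta)$ is the leading growth time found in [Kwo+26]. A standard change of time shows that it also governs the discrete iteration.

**Lemma 1.** (a) In a run with bounded $\eta$, for every $T<P$, all weights remain $O(\alpha)$ for the first $T/(\alpha\eta)$ iterations.

(b) For fixed $\eta$ and sufficiently small fixed $\rho>0$, the first iteration with $v\ge\rho$ is $(P+o(1))/(\alpha\eta)$.

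**Lemma 2.** A global minimizer with $\mathbf Q=\mathbf K$ diagonal has $v>0$ and sharpness

$$S(v)=\lambda_{\max}\big(2v\operatorname{diag}(\boldsymbol\sigma)+v^{-2}\sqrt{\boldsymbol\sigma}\sqrt{\boldsymbol\sigma}^{\top}\big).$$

Equivalently, $S(v)=vy$, where $y>2\sigma_1$ solves

$$\sum_i\frac{\sigma_i}{y-2\sigma_i}=v^3.\tag{2}$$

Moreover, $S(v)\ge\max\{2v\sigma_1,\ 2v/q+v^{-2}\}$, and $S$ is nondecreasing for $v^3\ge q$.

In particular, stable runs have bounded $\eta\le2/S(v)$, where $v$ is the limiting value weight. Lemma 1(a) then gives

$$\text{speed-up}\le\limsup_{\alpha\to0}\frac{3q^{-1/6}}{P\,S(v)}.\tag{3}$$

### 3.2 Main Inequality: A Shorter Plateau Forces a Sharper Minimum

GF conserves $\|\boldsymbol\lambda\|^2-v^2$, which vanishes at the standard initialization. A global minimizer reached by GF thus has $v^3=q$. We call it the *balanced* minimizer.

**Theorem 1.** Let $\psi(u)=u^{-1/3}\sqrt{(1+2u)/3}$. For every task covariance and every $v>0$,

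$$P\,S(v)\ge\frac{3q^{-1/6}}{\psi(v^3/q)}.$$

At the balanced minimizer, $P\,S(q^{1/3})\ge3q^{-1/6}$, with equality if and only if $\boldsymbol\Sigma=\mathbf I/q$.

*Proof.* Equation (2) fixes a Laplace transform of the function that determines the plateau:

$$\int_0^\infty e^{-ys}Z(s)\,ds=\sum_i\frac{y}{y-2\sigma_i}=q+2v^3 .$$

Hölder's inequality gives

$$\frac3y=\int_0^\infty\big(e^{-ys}Z\big)^{1/3}\big(Z^{-1/2}\big)^{2/3}ds\le\Big(\frac{q+2v^3}{y}\Big)^{1/3}P^{2/3}.$$

Hence $Pvy\ge v\sqrt{27/(q+2v^3)}$, which is the claim. Equality holds exactly when $Z(s)=qe^{2ys/3}$, that is, when all $\sigma_i$ equal $y/3$. For isotropic tasks and $v^3=q$, equation (2) gives $y=3/q$, so equality does hold. ∎

Among steps that keep the balanced minimizer stable, every anisotropic distribution is therefore strictly slower than the tuned baseline. Discrete steps can move the limit away from balance, but they cannot move it far while the loss decreases steadily.

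**Corollary 1.** Suppose that a stable run satisfies $\mathcal L^+\le\mathcal L-\beta\eta\|\nabla\mathcal L\|^2$ at every step, for some fixed $\beta>0$. For any task covariance, its speed-up is at most $(1+\frac1{2\beta})^{1/3}$. For $\beta=\frac12$, it is less than $1.007$.

### 3.3 A Limit for All Stable Runs

**Theorem 2.** The speed-up of a stable run is

1. at most $4K^{1/3}/\log K$ for every $K$-task mixture with $K\ge2$, whatever its probabilities and principal angles;
2. at most $4q^{1/3}/\log q$ for every task covariance;
3. less than $1.0012$ for every uniform orthogonal two-task mixture.

Part 3 is the setting of the 17% reduction in [Kwo+26]. That reduction is correct at a common step size, but tuning removes almost all of it.

## 4 The Edge of Stability Attains the Limit

By Corollary 1, a stable run with a large speed-up must violate sufficient decrease. We show that such runs exist. The proofs are in Appendix B.

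### 4.1 Main Result: A Matching Construction

**Theorem 3.** There are absolute constants $c,r,K_0$ with the following property. For every $K\ge K_0$, some orthogonal $K$-task mixture of rank $r$ admits a stable run with speed-up at least $cK^{1/3}/\log K$, for every $\delta\in(0,1)$. The step is independent of $\alpha$, and the initialization is within $O(\alpha^2)$ of the standard one.

Here $q=\Theta(K)$, so parts 1 and 2 of Theorem 2 are both tight up to constants. The step is $\Theta(K^{1/3})$ times the largest one at which the balanced minimizer is stable.

The mechanism is as follows. The core is learned first. Each further direction raises $v$, until the core weights become unstable and oscillate. The oscillation lowers $v$ and makes room for more directions.

The difficulty is that the oscillation can start late, because it has been damped throughout the stable phase. Such delays are known in swept period-doubling bifurcations and in optimization [Bae91, Iti26]. We give the individual directions well-separated learning times and bound the remaining differences between core weights from below. A comparison argument then bounds the overshoot independently of $K$.

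### 4.2 Uniform Mixtures

The probabilities in Theorem 3 are very unequal. A small perturbation removes the need for this. Split the core into two halves, each of which keeps a common weight. In *$\xi$-nudged GD*, we check after each step whether $\eta\sigma_1v\ge1.005$ and the two weights have ratio less than $1+\xi$. If so, we multiply the larger weight by $1+\xi$, breaking ties arbitrarily.

**Theorem 4.** Let $0<\xi\le10^{-3}$ and $K\ge C\log(1/\xi)$. There is a uniform orthogonal $K$-task mixture on which $\xi$-nudged GD, with a suitable fixed step and the standard initialization, converges to a global minimizer with speed-up at least

$$\frac{c\,K^{1/3}}{(\log(1/\xi))^{1/3}\log K}.$$

## 5 Conclusion

With a tuned constant step, the best speed-up from $K$ task subspaces in this model is $\Theta(K^{1/3}/\log K)$. None of it is available at steps that keep the GF solution stable.

The results concern infinite prompts and the limit $\alpha\to0$. Stability is measured in the reduced parameters $(\mathbf Q,\mathbf K,v)$. Training the other attention blocks would add constraints for both the mixture and the baseline, and could change the comparison. Theorem 3 is an extremal example: its rarest tasks have doubly exponentially small probability, and its constants are not optimized. Theorem 4 does not assert stability of the limit. It remains open whether unperturbed GD attains the optimal order on uniform orthogonal mixtures.

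# Appendix

## A Deferred Proofs from Sections 2 and 3

Write $\Delta$ for a one-step increment. We repeatedly use the identity $\langle\boldsymbol\lambda,\Delta\boldsymbol\lambda\rangle=v\Delta v$, which follows from (1).

### A.1 Proof of Lemma 1

Divide the weights by $\alpha$. Up to an $O(\alpha^3)$ change of the vector field on bounded sets, (1) becomes the Euler scheme with step $\alpha\eta$ for

$$\dot\lambda_i=\sigma_iv\lambda_i,\qquad\dot v=\sum_i\sigma_i\lambda_i^2,\qquad\lambda_i(0)=1,\quad v(0)=\sqrt q .$$

In the clock $s=\int v$, the solution is $\lambda_i=e^{\sigma_is}$ and $v=Z(s)^{1/2}$. It therefore exists on $[0,P)$, with $v\to\infty$ at time $P$. Uniform convergence of the Euler scheme on $[0,T]$ proves (a).

Return to the original scale and put $h=\eta\sigma_1v$. If all earlier residuals were nonnegative and $h\le1$, then

$$v^2/4\le\|\boldsymbol\lambda\|^2\le(1+h/2+o(1))\,v^2.\tag{4}$$

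For the upper bound, $0\le\Delta\lambda_i\le h\lambda_i$ gives $\Delta\|\boldsymbol\lambda\|^2\le(2+h)v\Delta v\le(1+h/2)\Delta(v^2)$. Sum this, using that $h$ increases. For the lower bound, suppose inductively that $g=\|\boldsymbol\lambda\|/v\in[\frac12,2]$. Cauchy–Schwarz gives $\|\boldsymbol\lambda^+\|\ge gv+\Delta v/g\ge v^+/2$.

While $v<\rho$, induction with (4) gives $v\lambda_i^2\le2\rho^3\le\frac13$ and $\eta\sigma_qv^2/8\le\Delta v\le v$. So $1/v$ falls by at least $\eta\sigma_q/16$ per step. Given any $A$, choose $T<P$ such that $v\ge A\alpha$ at iteration $\lfloor T/(\alpha\eta)\rfloor$ for small $\alpha$. At most $16/(\eta\sigma_qA\alpha)$ further steps are needed to reach $\rho$. Letting $A\to\infty$ proves (b). ∎

### A.2 Proof of Lemma 2

At a global minimizer, $v\lambda_i^2=1$. The Hessian is $\mathbf J^*\mathbf J$, where $\mathbf J$ is the derivative of $v\mathbf Q\mathbf K^\top\boldsymbol\Sigma^{1/2}$. For any matrix $\mathbf X$,

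$$\mathbf J^*\mathbf X=\big(v\mathbf X\boldsymbol\Sigma^{1/2}\mathbf K,\ v\boldsymbol\Sigma^{1/2}\mathbf X^\top\mathbf Q,\ v^{-1}\langle\mathbf X,\boldsymbol\Sigma^{1/2}\rangle\big),$$

so

$$\|\mathbf J^*\mathbf X\|^2=2v\|\mathbf X\boldsymbol\Sigma^{1/2}\|_F^2+v^{-2}\langle\mathbf X,\boldsymbol\Sigma^{1/2}\rangle^2 .$$

On off-diagonal matrices, $\mathbf J\mathbf J^*$ has eigenvalues $2v\sigma_j$. On diagonal matrices it is the stated matrix, whose top eigenvalue $vy$ exceeds $2v\sigma_1$. The top eigenvector has entries $\sqrt{\sigma_i}/(y-2\sigma_i)$, which gives (2).

Testing with the unit vector $\sqrt{\boldsymbol\sigma}$ gives $S\ge2v/q+v^{-2}$. The derivative of the matrix in $v$ is $2(\operatorname{diag}(\boldsymbol\sigma)-v^{-3}\sqrt{\boldsymbol\sigma}\sqrt{\boldsymbol\sigma}^\top)$. By Cauchy–Schwarz, it is positive semidefinite for $v^3\ge q$. ∎

### A.3 Proof of Proposition 1

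Here $P=\sqrt q$ and $S(v)=2v/q+v^{-2}\ge3q^{-2/3}$, with equality at $v^3=q$. This proves the bound on $\eta$.

From the standard initialization, $v=\sqrt q\,\lambda_i$ at all times. Put $z=v/q^{1/3}$, $\theta=\frac32\eta q^{-2/3}<1$ and $k(z)=\frac23\theta(z^2+z^3+z^4)$. The residual is $1-z^3$, and

$$z^+-1=(z-1)(1-k(z)).$$

For $z>0$ we have $z^2+z^4\le1+z^6$ and $2z^3\le1+z^6$, so $k(z)-1\le\theta z^6$. Let $V=1-z$ for $z\le1$, and $V=(z-1)z^6$ for $z\ge1$.

- A step that does not cross $1$ has $V^+\le(1-k(z))V$.
- A step that crosses from above has $V^+\le\theta V$.
- A step that crosses from below has $z^+\le2-z$, so $V^+\le\theta(zz^+)^6V\le\theta V$.

Once $v$ reaches $\rho$, the variable $z$ thus stays bounded away from zero and converges to $1$ at a geometric rate independent of $\alpha$. Lemma 1 completes the proof. ∎

### A.4 Proof of Corollary 1

Let $v$ be the limit and $u=v^3/q$. If $u\ge1$, Lemma 2 and Theorem 1 bound the ratio in (3) by one. Suppose that $u<1$. The imbalance $D=\|\boldsymbol\lambda\|^2-v^2$ satisfies

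$$\Delta D=\|\Delta\boldsymbol\lambda\|^2-(\Delta v)^2\le\tfrac12\eta^2\|\nabla\mathcal L\|^2\le\frac{\eta}{2\beta}(\mathcal L-\mathcal L^+).$$

The initial loss is at most $\frac12$, so in the limit $q/v-v^2\le\eta/(4\beta)+o(1)$. In particular, $v$ is bounded away from zero. Stability and Lemma 2 give $\eta\le2v^2/(1+2u)$. Dividing by $v^2$ yields

$$\frac1u+1-2u=\frac{(1-u)(1+2u)}u\le\frac1{2\beta}+o(1).$$

Thus $\psi(u)\le u^{-1/3}\le(1+\frac1{2\beta}+o(1))^{1/3}$. For $\beta=\frac12$ we get $u\ge2^{-1/2}-o(1)$. The function $\psi$ decreases on $(0,1]$, and $\psi(2^{-1/2})<1.007$. Now apply (3) and Theorem 1. ∎

### A.5 Proof of Theorem 2

**Parts 1 and 2.** Put $\chi=q\sigma_1\in[1,q]$. A $K$-task mixture has $\sigma_1\le1/r$ and $q\le Kr$, so also $\chi\le K$.

Convexity gives $e^{2\sigma_is}\le1+(\sigma_i/\sigma_1)(e^{2\sigma_1s}-1)$, and hence $Z(s)\le q(1+e^{2\sigma_1s}/\chi)$. We use the integral

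$$\int_0^\infty(1+e^{2s}/\chi)^{-1/2}ds=\operatorname{arcsinh}\sqrt\chi\ge\tfrac12\log(4\chi).\tag{5}$$

It gives $P\ge\log(4\chi)/(2\sigma_1\sqrt q)$. Lemma 2 gives $S(v)\ge(2v\sigma_1)^{2/3}(v^{-2})^{1/3}=(2\sigma_1)^{2/3}$. By (3), the speed-up is at most

$$\frac{3(2\chi)^{1/3}}{\log(4\chi)}.$$

This function first decreases and then increases, so its maximum on $[1,K]$ is at an endpoint. At $K$ it is below $4K^{1/3}/\log K$. At $1$ it is below $2.73<4e/3\le4K^{1/3}/\log K$. The same argument applies with $q$ in place of $K$.

**Part 3.** Let $s^2=\dim(\text{core})/q$. The cases $s\in\{0,1\}$ are isotropic. Otherwise, the eigenvalues are $2\sigma_q$ and $\sigma_q$, in proportions $s^2$ and $1-s^2$. Direct integration gives $P=1/(\sigma_q\sqrt q(1+s))$.

Write $y=4\sigma_q/(1-\theta)$ with $\theta\in(0,1)$. Substituting in (2) gives

$$\Big(\frac{3q^{-1/6}}{PS(v)}\Big)^3=\frac{27\,\theta(1-\theta)^2(1+\theta)}{32}\cdot\frac{(1+s)^3}{\theta+s^2}.$$

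The derivative in $s$ has the sign of $3\theta-2s+s^2$. If $\theta\ge\frac13$, the maximum is at $s=1$ and equals $\frac{27}4\theta(1-\theta)^2\le1$. Otherwise write $\theta=(1-z^2)/3$ with $z\in(0,1)$. The maximum is at $s=1-z$ and equals

$$\Big(1-\frac{3z^2}4+\frac{z^3}4\Big)\Big(1+\frac{3z^2}4-\frac{z^6}{16}\Big)\le1+\frac{z^3}4-\frac{9z^4}{16}+\frac{3z^5}{16}.$$

The right side has derivative $\frac3{16}z^2(2-5z)(2-z)$. Its maximum, at $z=\frac25$, is $1.00352<1.0012^3$. ∎

## B Deferred Proofs from Section 4

Sections B.1–B.4 are common to both theorems and reduce them to an upper bound on $v$. Sections B.5 and B.6 prove that bound.

### B.1 Normalized Dynamics

Fix a sufficiently small absolute constant $\mu>0$ such that $J=3/(4\mu)$ is an integer. In this appendix, $c$, $C$ and the constants in $O(\cdot)$ do not depend on $\mu$ or on the mixture, except that $O_*(\cdot)$ may depend on everything but $\alpha$. We take $\alpha$ small last and write $\Lambda=\log(1/\alpha)$.

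The core has dimension $p$ and eigenvalue $\sigma_1$. The step is

$$\eta=(\mu/p)^{1/3}/\sigma_1 .$$

The other coordinates form blocks $k=0,\dots,M$. Block $k$ has eigenvalue $\epsilon_k\sigma_1$, a common weight, and *mass* $m_k$ equal to $\mu/p$ times its dimension. Both constructions satisfy

$$m_0\ge\tfrac34,\qquad m_0\epsilon_0\le\mu,\qquad m_k=\mu\ \ (k\ge1),\qquad\sum_{k\ge1}\epsilon_k\le\epsilon_0/100.\tag{6}$$

Hence $\epsilon_k\le2\mu$ and $\sum_km_k\epsilon_k\le2\mu$.

Put $h=\eta\sigma_1v$. For core coordinates, put

$$a_i=\lambda_i^2/(\eta\sigma_1),\qquad x_i=ha_i,\qquad e_i=1-x_i,\qquad E=\max_i|e_i|.$$

For block $k$, define $b_k$ in the same way as $a_i$, and put $f_k=1-hb_k$. Writing $\langle\cdot\rangle$ for the core average, (1) becomes

$$a_i^+=a_i(1+he_i)^2,\qquad b_k^+=b_k(1+\epsilon_khf_k)^2,\qquad h^+=h+F+G,$$

where $G=\mu\langle ae\rangle$ and $F=\sum_km_k\epsilon_kb_kf_k$. Define

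$$W=h^2-\mu\langle a\rangle,\quad B=\sum_km_kb_k,\quad R_a=\mu h^2\langle ae^2\rangle,\quad R_b=h^2\sum_km_k\epsilon_k^2b_kf_k^2 .$$

Expanding gives the exact identities

$$\Delta W=2hF+(F+G)^2-R_a,\qquad\Delta B=2hF+R_b,\tag{7}$$

$$e_i^+=e_i\big(1-hx_i(2+he_i)\big)-(F+G)a_i^+ .\tag{8}$$

Cauchy–Schwarz gives $G^2\le\mu\langle a\rangle R_a/h^2$. All weights stay positive in the regimes below, and the gap between two core weights obeys

$$\lambda_i^+-\lambda_j^+=\phi_{ij}(\lambda_i-\lambda_j),\qquad\phi_{ij}=1+h-h\big(x_i+\sqrt{x_ix_j}+x_j\big).\tag{9}$$

### B.2 Stage I: Learning the Core

Let $t_1$ be the first time with $\min_ie_i\le\sqrt\mu$. We show by induction that, through time $t_1$, all residuals are positive and $h\le2\mu^{1/3}$.

Suppose this holds before time $t\le t_1$. Then (4) applies through time $t$, since $h^+\le h+2h^2\le1$. It reads

$$h^2/4\le\mu\langle a\rangle+B\le(1+h/2+o(1))h^2.\tag{10}$$

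With $\Theta=\sum_{s<t}h_s$, we have $a_i(t)\ge a_i(0)e^{\sqrt\mu\,\Theta}$ and $b_k(t)\le b_k(0)e^{4\mu\Theta}$. Therefore

$$b_k(t)\le b_k(0)\sqrt{a_i(t)/a_i(0)}=O_*(\alpha).$$

The map $\log a_i\mapsto\log a_i^+$ has derivative $1-2hx_i/(1+he_i)\in[0,1]$. So the core values stay within a factor $1+o(1)$ of each other. At time $t-1$ we have $G\le2h^2E$, $a_i^+\le2/h$ and $Fa_i^+=o(1)$. Hence (8) gives $e_i^+\ge(1-7h)e_i-o(1)>0$. Now (10) gives $h_t^3/4\le\mu+o(1)$, closing the induction.

After $v$ reaches the level $\rho$ of Lemma 1, the $a_i$ are bounded above and below by (10), and grow by a fixed factor per step. Only $O_*(1)$ steps remain. Thus $t_1=(P+o(1))/(\alpha\eta)$, and only $O_*(1)$ steps of this stage have some $x_i>\frac13$. At time $t_1$,

$$E\le2\sqrt\mu,\qquad-5\mu\le W-B\le4\mu^{2/3}.$$

### B.3 Stage II: Approaching the Edge

Let $t_2$ be the first time with $h\ge0.87$. We claim that for $t_1\le t\le t_2$,

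$$h>0,\qquad E\le2\sqrt\mu,\qquad-6\mu-\sqrt\mu B\le W-B\le5\mu^{2/3}+\sqrt\mu B.\tag{11}$$

Assume (11) through some time $t<t_2$. Then $\mu\langle a\rangle+(1-\sqrt\mu)B\le h^2+6\mu$. Since $\langle a\rangle\ge1/(2h)$, this forces

$$h\ge\mu^{1/3}/2,\qquad\mu\langle a\rangle+B\le1.01h^2 .$$

It follows that $hb_0\le1.01(0.87)^3/m_0<0.9$, so $f_0\ge0.1$. For $k\ge1$, we have had $\epsilon_kf_k\le\epsilon_0f_0/10$ at every step so far. Hence $b_k\le b_k(0)\sqrt{b_0/b_0(0)}=O_*(\alpha)$. Consequently,

$$0\le F\le3\mu h^2,\qquad R_b\le2\mu hF,\qquad|G|\le1.01h^2E,\qquad G^2\le1.01R_a .$$

In particular, $h^+>0$.

In (8), the factor multiplying $e_i$ is $1-2h+O(h\sqrt\mu)$. Also $a_i^+\le1.01/h$ and $|G|a_i^+\le\min(1.03h,\,2\mu/h^2)E$. Use the first term of this minimum for $h\le\frac12$ and the second for $h>\frac12$. In both cases,

$$E^+\le(1-h/4)E+2F/h.\tag{12}$$

Since $2F/h\le6\mu h$, we obtain $E^+\le2\sqrt\mu$.

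Sum (12) from $t_1$ to $t$. By (7), $\sum2hF\le B^+$, so $\sum hE\le C\sqrt\mu+C\mu^{-2/3}B^+$. Also $R_a\le C\mu^{3/2}hE$. Using (7) again,

$$\sum|\Delta(W-B)|\le C\sum(R_a+\mu hF)\le C\mu^2+C\mu^{5/6}B^+ .$$

This proves (11) at time $t+1$.

Throughout this stage, $b_0$ grows by a factor at least $1+\epsilon_0h/5$ per step. Hence $t_2-t_1\le C\Lambda/(\epsilon_0\mu^{1/3})$. At $t_2$ we have $h=0.87+O(\sqrt\mu)$, $B=h^2+O(\sqrt\mu)$ and $b_0\le1.1$.

### B.4 Stage III: A Trapping Region

The state at time $t_2$ belongs to

$$\mathcal T=\{0.75\le x_i\le1.2,\quad0<b_k\le1/0.85,\quad h\ge0.85+30\mu E\}.$$

Define $L=\sum_km_k\epsilon_kf_k^2$ and $\Phi=W-B+L$.

**Lemma 3.** If the state is in $\mathcal T$ and $h\le1.02$, then:

(a) The next state is in $\mathcal T$, with $x_i^+\le1.19$ and $|\Delta h|\le C\mu$.

(b) $\Delta\Phi\le-\frac12(R_a+R_b)$.

(c) $\min(e^{\epsilon_k/2}b_k,\frac12)\le b_k^+\le e^{3\epsilon_k}b_k$ and $|\Delta b_k|\le C\epsilon_k$.

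(d) $|\phi_{ij}|\ge\frac1{16}$. If also $h\ge1.005$ and $x_i,x_j\ge0.999$, then $|\phi_{ij}|\ge1.005$.

*Proof.* (a) We have $|G|\le2\mu E$ and $|F|\le C\mu$, so $h^+/h=1+O(\mu)$. The map $x\mapsto x(1+h(1-x))^2$ decreases on $[0.75,1.2]$, and its endpoint values lie in $[0.76,1.182]$. This gives the bounds on $x_i^+$.

The map $b_k\mapsto b_k^+$ is increasing on $[0,1/0.85]$ and does not increase the right endpoint. This gives the bound on $b_k^+$.

The last constraint is immediate if $h\ge0.86$. If $h\le0.86$, then $hx_i(2+he_i)\in[1.4,1.89]$, so (8) gives $E^+\le0.9E+2|F|$. The bound on $b_k$ gives $F\ge-3\mu(h-0.85)$. Hence

$$h^+-0.85-30\mu E^+\ge(1-6\mu)(h-0.85)-29\mu E\ge0 .$$

(b) As in (8), $f_k^+=\theta_kf_k-(F+G)b_k^+$ with $1-C\epsilon_k\le\theta_k\le1$. By Cauchy–Schwarz,

$$\sum_km_k\epsilon_k\theta_kf_kb_k^+=F+O\Big(\sum_km_k\epsilon_k^2b_k|f_k|\Big)=F+O(\mu\sqrt{R_b}).$$

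Thus $\Delta L\le-2F(F+G)+C\mu\big((F+G)^2+R_b\big)$. Together with (7), this gives

$$\Delta\Phi\le G^2-F^2-R_a-R_b+C\mu(F^2+G^2+R_b).$$

Since $G^2\le C\mu R_a$, the claim follows.

(c) The upper bounds follow from $|hf_k|\le1.02$. If $b_k\le\frac12$, then $hf_k\ge0.48$, which gives the lower bound. For $b_k>\frac12$, use monotonicity of $b_k\mapsto b_k^+$.

(d) By (9), $-\phi_{ij}\ge1.25h-1$ in general, and $-\phi_{ij}\ge1.997h-1$ in the second case. ∎

**Reduction.** Suppose that $h\le1.02$ for all $t\ge t_2$. By (c), all $b_k\ge\frac12$ after $O_*(\Lambda)$ steps. By (b) and boundedness of $\Phi$, the squared residuals then have sum $O_*(1)$ over all remaining steps. Thus the residuals tend to zero, and

$$N_\delta=(P+o(1))/(\alpha\eta).$$

Moreover, $\Phi$ converges, and its difference from the strictly increasing function $h^2-(\mu+\sum_km_k)/h$ tends to zero. So $h$ converges, and the iterates converge to a global minimizer.

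Finally, $Z(s)\ge q-1+e^{2\sigma_1s}$ and the integral in (5) give $P\le C\log q/(\sigma_1\sqrt q)$. The speed-up is therefore

$$\frac{3\eta}{2q^{1/6}P}\ge\frac{c\,(\mu q/p)^{1/3}}{\log q}.\tag{13}$$

### B.5 Proof of Theorem 4

Give each task the core, of even dimension $p$, and one direction of its own. Then $q=p+K$, $M=0$, $\epsilon_0=1/K$ and $m_0=\mu K/p$. Condition (6) holds when $K\ge Jp$.

No nudge occurs in Stages I and II. In Stage III, a nudge preserves $\mathcal T$ because $1.19(1+\xi)^2<1.2$. It widens the gap between the two halves and lowers both $W$ and $\Phi$. Hence the reduction still applies, and it suffices to show that $h\le1.02$.

Whenever $h\ge1.005$, the gap is at least $\xi$ times the smaller core weight. Core weights vary only by a constant factor in the region considered. By Lemma 3(d), any $n=\lceil C\log(1/\xi)\rceil$ consecutive times with $1.005\le h\le1.02$ must include one at which some $x_i<0.999$. At that time $R_a\ge c\mu$, because half of the core shares this value.

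At every step $|F|\le C\mu/p$, so (7) gives $\Delta W\le C\mu/p-R_a/2$. Choose $p$ to be a sufficiently large even multiple of $n$. Then $W$ does not increase over such a window, and increases by at most $C\mu$ over a partial window.

Suppose that $h$ exceeds $1.02$ for the first time at $t$. Let $s<t$ be the last time with $h<1.005$. Cutting the intervening times into windows gives $W_t\le W_s+C\mu$. Since $h^2=W+O(\mu)$, this is a contradiction. Equation (13) proves the theorem. ∎

### B.6 Proof of Theorem 3

**The mixture.** Give each task the core and $p$ directions of its own, so $r=2p$ and $q=(K+1)p$. The constant $p$ is chosen in Step 1. Let $M=K-J\ge1$. Assign $M$ rare tasks the probabilities

$$\epsilon_1=\zeta,\qquad\epsilon_{k+1}=\zeta\epsilon_k^2,$$

where $\zeta>0$ is sufficiently small in terms of $K$. The other $J$ tasks each have probability $\epsilon_0=(1-\sum_{k\ge1}\epsilon_k)/J$, and their individual directions together form block $0$. Then $m_0=\frac34$, $\epsilon_0\ge\mu$, and (6) holds.

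Let $\Omega_\alpha$ consist of the initializations that are constant on each block, lie entrywise within $2p\alpha^2$ of the standard one, and have core weights pairwise at least $\alpha^2$ apart. This set has nonempty interior in $\mathbb R^{p+M+2}$. All estimates below are uniform over it.

**Step 1: One gap survives Stages I and II.** In Stage I, $\phi_{ij}\ge1$ except for $O_*(1)$ steps, at which $\phi_{ij}\ge\frac12$. So all core gaps are at least $\alpha^3$ at time $t_1$.

In Stage II, $|\phi_{ij}|\ge0.1$ unless $|h-\frac12|<0.1$. At each such exceptional step, (11) gives $b_0\ge0.1$, and $b_0$ grows by a factor at least $1+c\mu$. Since $b_0$ increases and stays below $1.1$, there are at most $n_\mu=\lceil C/\mu\rceil$ exceptional steps. This bound does not depend on $p$. Set $p=2^{n_\mu+1}$.

At each exceptional step, divide the retained core indices according to whether $x_i\le(1+h)/(3h)$, and retain the larger class. Within one class, (9) gives

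$$|\phi_{ij}|\ge h|x_i-x_j|\ge\alpha|\lambda_i-\lambda_j|$$

for small $\alpha$. So the smallest retained gap $d$ becomes at least $\alpha d^2$. Two indices survive all exceptional steps. Stage II lasts at most $C\mu^{-4/3}\Lambda$ steps, so their gap at $t_2$ is at least $e^{-C_\mu\Lambda}$, where $C_\mu$ depends only on $\mu$.

**Step 2: Most times are quiet.** Restart the clock at $t_2$. Let $t_3\le\infty$ be the first time with $h>1.02$, and consider only times $t\le t_3$.

Initially $b_0\ge\frac12$, and $\alpha^3\le b_k\le\alpha^{1/2}$ for $k\ge1$. By Lemma 3(c), $b_0\ge\frac12$ persists, and for $k\ge1$,

$$b_k\le\alpha^{1/5}\ \text{ if }t\le\frac{\Lambda}{10\epsilon_k},\qquad b_k\ge\frac12\ \text{ if }t\ge\frac{6\Lambda}{\epsilon_k}.\tag{14}$$

Put $\omega=\mu/(M+1)^2$. For $j\ge0$, call a time *$j$-quiet* if $E,|f_0|,\dots,|f_j|\le\omega$. Call every time $(-1)$-quiet.

After time $6\Lambda/\epsilon_j$, a time that is not $j$-quiet has $R_a+R_b\ge c\mu\omega^2\epsilon_j^2/p$. Since $|\Phi|\le C(M+1)$, Lemma 3(b) allows at most $T_j=C_K/\epsilon_j^2$ such times. Here $C_K$ is independent of $\alpha$ and $\zeta$. We take $\zeta$ small enough that

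$$(T_j+1)\sum_{l>j}\epsilon_l\le\omega\qquad(0\le j\le M).\tag{15}$$

**Step 3: The value weight resets before each new task.** Put $\tau_k=\Lambda/(10\epsilon_{k+1})$ for $k<M$, and $\tau_M=\infty$. We prove by induction on $k$ that $h\le1.02$ on $[0,\tau_k]$.

For $k=0$, (11) and monotonicity give $\Phi\le C\sqrt\mu$. Together with (14), this yields

$$h^2\le\tfrac34b_0+C\sqrt\mu\le\tfrac{0.75}{0.85}+C\sqrt\mu<1 .$$

Now assume the claim for some $k<M$. There is a $k$-quiet time $s_k\in[6\Lambda/\epsilon_k,\tau_k]$ with $h\le1.005$. Otherwise, Step 1 and Lemma 3(d) would make the logarithm of the surviving gap at the end of this interval at least

$$\Lambda\Big(\frac{c}{\epsilon_{k+1}}-\frac C{\epsilon_k}-C_\mu\Big)-O_*(1).$$

For small $\zeta$ this tends to infinity as $\alpha\to0$, whereas the weights are bounded.

**Step 4: The overshoot is independent of $K$.** Work on $I=[s_k,\min(\tau_{k+1},t_3)]$. Put $d_{-1}=\mu$, and $d_j=(M+1)\omega$ for $j\ge0$. At a $j$-quiet time, the definitions and (15) give

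$$\Phi=h^2-\frac{\mu+\sum_{0\le l\le j}m_l}{h}-\sum_{l>j}m_lb_l+O(d_j).$$

The function of $h$ on the right has slope at least one. Since $\Phi$ is nonincreasing, any two $j$-quiet times $s\le t$ satisfy

$$h_t\le h_s+\sum_{l>j}m_l\big(b_l(t)-b_l(s)\big)_++Cd_j.\tag{16}$$

Let $H_j$ be the supremum of $h$ over the $j$-quiet times in $I$. Blocks beyond $k+1$ have $b_l=o(1)$ there, by (14). Applying (16) from $s_k$ gives

$$H_k\le1.005+2\mu+Cd_k.$$

We claim that

$$H_{j-1}\le H_j+Cd_{j-1}\qquad(0\le j\le k).\tag{17}$$

Take a $(j-1)$-quiet time $t\in I$. Let $s\le t$ be the last $j$-quiet time in $I$, which exists because $s_k$ is one. Then $t-s\le T_j$. By (15), the blocks beyond $j$ move by at most $C\omega$ in total during $[s,t]$.

Let $s'$ be the last $(j-1)$-quiet time in $[s,t]$ with $f_j\ge0$, or put $s'=s$ if there is none. Between $s'$ and $t$, the variable $b_j$ can increase only at $s'$ itself and at times that are not $(j-1)$-quiet. Hence

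$$b_j(t)\le b_j(s')+Cd_{j-1}.$$

This uses (15) for $j\ge1$, and $\epsilon_0\le2\mu$ for $j=0$. There are two cases.

- If $b_j(s')\le b_j(s)$, apply (16) at level $j-1$ to the pair $(s,t)$.
- Otherwise $s'\ne s$, so $f_j(s')\ge0$ and $h_{s'}\le1/b_j(s')<1/b_j(s)\le h_s/(1-\omega)$. Apply (16) at level $j-1$ to the pair $(s',t)$.

In both cases $h_t\le h_s+Cd_{j-1}$, which proves (17). Summing gives

$$\sup_Ih=H_{-1}\le1.005+C\mu+C(M+1)^2\omega<1.02 .$$

So $I$ cannot contain a finite $t_3$, which closes the induction. By the reduction in Section B.4, every initialization in $\Omega_\alpha$ converges to a global minimizer. Equation (13) gives the speed-up $c\mu^{1/3}K^{1/3}/\log q$, which is $\Omega(K^{1/3}/\log K)$.

**Step 5: Almost every limit is stable.** We follow the argument of [LSJR16], using the center-stable manifold theorem [Shu87, Theorem III.7] in the following form. Suppose that a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a suitable neighborhood of it lie on a $C^1$ disc of positive codimension.

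Consider the GD map on $\mathbb R^{p+M+2}$ at a minimizer with $h\in[0.85,1.02]$. By Section A.2 and Weyl's inequality, each nonzero eigenvalue of $\eta\nabla^2\mathcal L$ is within $\eta/v^2=O(\mu)$ of $2h$ or of some $2h\epsilon_k$. None equals one, so the map is a local diffeomorphism. The top Hessian eigenvector is constant on blocks, so it lies in this parameter space. If $\eta S(v)>2$, the theorem therefore applies.

Countably many of the resulting neighborhoods cover all such unstable minimizers. The GD map is polynomial and its Jacobian determinant is not identically zero, so preimages of null sets are null. Hence only a null subset of $\Omega_\alpha$ converges to an unstable minimizer. Choosing a point outside this subset for each $\alpha$ gives the required stable run. ∎
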